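# RANDOM STEP SIZES AND GENERIC CONVERGENCE TO LOCAL MINIMIZERS IN TAME DC COMPOSITE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bounded sequences of undamped proximal linear methods for DC composite problems with semialgebraic convex components and analytic inner maps. The concave part is linearized with limiting gradients, and the step sizes lie in the usual descent range. Suppose that they are drawn independently from a law with at least two values. For almost every perturbation by two shifts and a cubic polynomial, and from every starting point, the limit is almost surely a strong local minimizer, unless it is reached finitely or quadratically fast. This exception is removed for two classes of problems. If the cubic is replaced by a random power series, the conclusion holds without exception for any prescribed starting point, step sizes and semialgebraic selection rule. An example shows that linear perturbations do not suffice.

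**Keywords.** Composite functions; DC functions; Proximal linear method; Random step sizes; Saddle avoidance.

**2020 Mathematics Subject Classification.** 90C26, 65K10, 49J52, 37H30.

## 1. Introduction and Preliminaries

We consider the DC composite problem

$$\min_{x\in\mathbb R^d} f(x):=g(c_1(x))-h(c_2(x)),\tag{1.1}$$

where $g:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, $h:\mathbb R^l\to\mathbb R$ is convex, and $c_1,c_2$ are smooth maps. Exact penalties, robust regression and sparse estimation with concave penalties have this form. A smooth summand can be included by giving $h$ a linear coordinate.

Building on the DC algorithm [1], its proximal version [2] and the prox-linear method [3], Moudafi [4] introduced proximal linear (P-L) methods for the cases in which one of $c_1,c_2$ is the identity. He proved descent and criticality of cluster points. For a related method, convergence of the whole sequence follows from the Kurdyka–Łojasiewicz property of a potential [5]. Modified methods reach directionally stationary points [6, 7, 8], but these still include all smooth saddles. One would like to know whether P-L methods themselves find local minimizers.

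Two mechanisms for avoiding saddles are well known. The first combines a random starting point with the stable manifold theorem [9]. It requires preimages of null sets to be null, whereas a proximal step may send an open set to a single point. Davis and Drusvyatskiy [10], in the work closest to ours, therefore replace the iteration map $S$ by $(1-\alpha)I+\alpha S$ with $\alpha<1$. They prove that these damped methods avoid saddles from almost every starting point, for generic linear perturbations of semialgebraic weakly convex problems. The second mechanism randomizes the direction of the step, by additive noise [11, 12] or by a random choice of coordinates and step sizes [13].

Our aim is to use neither damping nor random directions, and to allow a nonsmooth concave part. For $\theta=(y,z,p)$, with $y\in\mathbb R^m$, $z\in\mathbb R^l$ and $p$ analytic, set

$$f_\theta(x):=g(c_1(x)+y)-h(c_2(x)+z)+p(x).\tag{1.2}$$

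Let $\partial_Bh(t)\subset\partial h(t)$ be the set of limits of gradients of $h$ at points tending to $t$. Given $x_0$ and step sizes $\lambda_k\in\Lambda:=[\underline\lambda,\bar\lambda]\subset(0,\infty)$, the method is

$$\begin{cases}w_k\in\partial_Bh(c_2(x_k)+z),\qquad q_k=\nabla p(x_k)-\nabla c_2(x_k)^*w_k;\\ x_{k+1}=\arg\min_u\Big(g\big(c_1(x_k)+y+\nabla c_1(x_k)(u-x_k)\big)+\langle q_k,u-x_k\rangle+\frac1{2\lambda_k}\|u-x_k\|^2\Big).\end{cases}\tag{1.3}$$

For $\theta=0$, this contains both algorithms of [4], with finite $h$ and with subgradients chosen as in [5].

Throughout the paper, $g$ and $h$ are semialgebraic, $c_1$ and $c_2$ are real analytic on $\mathbb R^d$, and either $g$ is Lipschitz or $c_1$ is the identity. We fix an arbitrary closed ball $X$. We call $\theta$ *admissible* if, for some $\ell<1/\bar\lambda$,

$$\nabla^2\big(\langle\mu,c_1\rangle-\langle w,c_2\rangle+p\big)\preceq\ell I\quad\text{for all }\mu\in\operatorname{ran}\partial g,\ w\in\operatorname{ran}\partial h\tag{1.4}$$

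on an open ball containing $X$. Under the hypotheses of [4], its condition $\bar\lambda<1/(L\beta)$ makes all small perturbations admissible.

For admissible $\theta$ and sequences that stay in $X$, we prove the following.

- Let the $\lambda_k$ be independent, identically distributed and not constant. For almost every $\theta$ with $p$ cubic, and from **every** starting point, the limit is almost surely a strong local minimizer unless convergence is finite or quadratic (Theorem 3.1). Corollary 3.1 removes the exception in two cases, and Corollary 3.2 bounds the running time of gradient descent.
- If $\theta$ is random and $p$ is a power series, the limit is almost surely a strong local minimizer, for any prescribed starting point, step sizes and semialgebraic choice of $w_k$ (Theorem 4.1).
- Both conclusions can fail for open sets of linear perturbations and starting points (Theorem 4.2). Thus damping cannot be dropped from the generic result of [10] for the proximal point method.

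The main observation is that exchanging two consecutive step sizes preserves their law, but generically moves the iterate off the stable manifold. Commutators are a classical tool of control theory [14], and our instability functions are of Chetaev type. Proposition 2.3 follows the method of [15]. Theorem 4.1 is in the spirit of the Kupka–Smale theorem and of prevalence [16].

Below, *definable* refers to the structure $\mathbb R_{\rm an}$, which contains semialgebraic sets and the restrictions of our analytic maps to balls. We use the following standard facts [17]. For each $r$, a definable map on an open set is $C^r$ outside a definable set of lower dimension. Definable maps do not increase dimension, and $\dim(\overline E\setminus E)<\dim E$ for nonempty definable $E$. The critical values of a definable $C^1$ map form a null set.

**Definition 1.1.** A point $\bar x\in X$ is *B-critical* for $f_\theta$ if there are $\mu\in\partial g(c_1(\bar x)+y)$ and $w\in\partial_Bh(c_2(\bar x)+z)$ with

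$$\nabla c_1(\bar x)^*\mu-\nabla c_2(\bar x)^*w+\nabla p(\bar x)=0.\tag{1.5}$$

It is a *strong local minimizer* if $f_\theta(x)\ge f_\theta(\bar x)+\gamma\|x-\bar x\|^2$ near $\bar x$ for some $\gamma>0$.

## 2. P-L Method near Its Critical Points

In this section the step sizes are arbitrary in $\Lambda$. We start with the descent argument of [4].

**Proposition 2.1.** *Let $\theta$ be admissible. Every step within the ball on which (1.4) holds satisfies*

$$f_\theta(x_{k+1})\le f_\theta(x_k)-\tfrac12(\bar\lambda^{-1}-\ell)\|x_{k+1}-x_k\|^2.\tag{2.1}$$

*If $(x_k)\subset X$, then $x_{k+1}-x_k\to0$ and every cluster point is B-critical.*

*Proof.* Put $d_k=x_{k+1}-x_k$ and take $\mu\in\partial g(c_1(x_{k+1})+y)$. The subgradient inequalities for $\mu$ and $w_k$, together with (1.4), give

$$f_\theta(x_{k+1})\le g\big(c_1(x_k)+y+\nabla c_1(x_k)d_k\big)-h(c_2(x_k)+z)+p(x_k)+\langle q_k,d_k\rangle+\tfrac\ell2\|d_k\|^2.$$

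Comparison with $u=x_k$ in (1.3) yields (2.1). Since $f_\theta$ is bounded below on $X$, we have $d_k\to0$.

The optimality condition of (1.3) is $\nabla c_1(x_k)^*\mu_k+q_k+d_k/\lambda_k=0$, where $\mu_k\in\partial g(c_1(x_k)+y+\nabla c_1(x_k)d_k)$. The $w_k$ are bounded. So are the $\mu_k$, because $g$ is Lipschitz or $c_1$ is the identity. The graphs of $\partial g$ and $\partial_Bh$ are closed, so we may pass to the limit. □

Let $G=\operatorname{prox}_g$. Fix dense open semialgebraic sets $\Omega_g$ and $\Omega_h$ such that $G$ is $C^3$ with locally constant rank on $\Omega_g$, and $h$ is $C^4$ on $\Omega_h$. For a solution of (1.5), put

$$\zeta=c_1(\bar x)+y+\mu,\qquad t=c_2(\bar x)+z,\qquad J=\nabla c_1(\bar x).$$

Then $c_1(\bar x)+y=G(\zeta)$ and $\mu=\zeta-G(\zeta)$.

Suppose that $\zeta\in\Omega_g$ and $t\in\Omega_h$. The matrix $D=\nabla G(\zeta)$ is symmetric, with $0\preceq D\preceq I$. Let $U=\{\xi:J\xi\in\operatorname{ran}D\}$, let $\Pi$ be the orthogonal projector onto $U$, and put $\Pi^\perp=I-\Pi$. The formula

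$$\langle B\xi,\xi'\rangle=\langle(I-D)s,Ds'\rangle\qquad(J\xi=Ds,\ J\xi'=Ds')$$

defines a symmetric positive semidefinite operator $B$ on $U$. Set

$$A=\nabla^2\big(\langle\mu,c_1\rangle-h(c_2+z)+p\big)(\bar x),\qquad H=\Pi A|_U+B,\qquad M_\lambda=(\lambda^{-1}I+B)^{-1}\Pi.$$

If $\theta$ is admissible, the convexity of $h$ gives $A\preceq\ell I$.

**Definition 2.1.** The point $\bar x$ is *regular* if $\zeta\in\Omega_g$, $t\in\Omega_h$, $\operatorname{ran}D+\operatorname{ran}J=\mathbb R^m$, and $H$ is nonsingular. A regular point is a *saddle* if $H$ has a negative eigenvalue. We denote the eigenvalues by $\eta_1\le\eta_2\le\cdots$ and corresponding orthonormal eigenvectors by $e_1,e_2,\dots$.

Write $\Theta_\lambda(x,q,y)$ for the solution of the subproblem in (1.3). Near a regular point, one iteration is the map

$$S_\lambda(x)=\Theta_\lambda(x,q(x),y),\qquad q=\nabla\big(p-h(c_2+z)\big).$$

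**Proposition 2.2.** *Let $\theta$ be admissible and $\bar x$ regular. Then $\Theta$ is jointly $C^3$ for $\lambda\in\Lambda$ and arguments near $(\bar x,q(\bar x),y)$. At that point,*

$$S_\lambda(\bar x)=\bar x,\qquad\partial_q\Theta_\lambda=-M_\lambda,\qquad T_\lambda:=\nabla S_\lambda(\bar x)=M_\lambda(\lambda^{-1}I-A).\tag{2.2}$$

*On $U$, the operator $T_\lambda$ is invertible and equals $I-M_\lambda H$. Moreover, there are $K,\kappa,\varepsilon_0>0$ such that $Q(\xi):=\langle H\Pi\xi,\Pi\xi\rangle+K\|\Pi^\perp\xi\|^2$ satisfies*

$$\lambda\in\Lambda,\quad\|\xi'-T_\lambda\xi\|\le\varepsilon_0\|\xi\|\quad\Longrightarrow\quad Q(\xi')\le Q(\xi)-\kappa\|\xi\|^2.\tag{2.3}$$

*Proof.* A point $u$ solves the subproblem whenever, for some $\zeta'$,

$$c_1(x)+y+\nabla c_1(x)(u-x)=G(\zeta'),\qquad\nabla c_1(x)^*(\zeta'-G(\zeta'))+q+\frac{u-x}\lambda=0.\tag{2.4}$$

At the base point, $(\bar x,\zeta)$ is a solution for every $\lambda$. Consider the linearized system

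$$J\dot u=D\dot\zeta,\qquad J^*(I-D)\dot\zeta+\dot u/\lambda=r.$$

The first equation gives $\dot u\in U$, and projecting the second onto $U$ gives $\dot u=M_\lambda r$. If $r=0$, then $\dot u=0$ and $\dot\zeta\in\ker D\cap\ker J^*=\{0\}$. The implicit function theorem therefore applies, and differentiating (2.4) gives (2.2). The assertions on $U$ follow from the definition of $H$ and from $\lambda^{-1}I-A\succ0$.

For $\xi\in U$, put $v=T_\lambda\xi-\xi$, so that $H\xi=-(\lambda^{-1}I+B)v$. Since $H$ is nonsingular, there is $\gamma>0$, independent of $\lambda$, with

$$Q(T_\lambda\xi)-Q(\xi)=-\langle(2\lambda^{-1}I+B-A)v,v\rangle\le-\lambda^{-1}\|v\|^2\le-\gamma\|\xi\|^2.$$

As $T_\lambda$ takes values in $U$, for arbitrary $\xi$ we obtain

$$Q(T_\lambda\xi)\le\langle H\Pi\xi,\Pi\xi\rangle-\tfrac\gamma2\|\Pi\xi\|^2+C\|\Pi^\perp\xi\|^2,$$with $C$ independent of $K$. Take $K=C+\gamma/2$, $\kappa=\gamma/4$ and $\varepsilon_0$ small. □

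**Corollary 2.1.** *Let $\theta$ be admissible, with all B-critical points regular. These points are isolated, and every sequence $(x_k)\subset X$ generated by (1.3) converges to one of them. If the limit is not a saddle, it is a strong local minimizer and the convergence is R-linear.*

*Proof.* Near a regular point $\bar x$, (2.3) gives

$$Q(S_\lambda(x)-\bar x)\le Q(x-\bar x)-\kappa\|x-\bar x\|^2.\tag{2.5}$$

Nearby B-critical points are fixed by $S_\lambda$, so they equal $\bar x$. By Proposition 2.1, the cluster set is connected and consists of isolated points. Hence it is a singleton.

If $\bar x$ is not a saddle, then $Q$ is positive definite, and (2.5) gives linear convergence to $\bar x$ from every nearby $x$. By (2.1) and lower semicontinuity,

$$f_\theta(x)\ge f_\theta(\bar x)+\tfrac12(\bar\lambda^{-1}-\ell)\|S_\lambda(x)-x\|^2.$$

This gives quadratic growth, since $I-T_\lambda$ is invertible by (2.3). □

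Let $\mathcal P_N$ denote the polynomials of degree at most $N$ that vanish at $0$.

**Proposition 2.3.** *Fix an analytic $p_0$. For almost every $\theta\in\mathbb R^m\times\mathbb R^l\times(p_0+\mathcal P_3)$, every B-critical point is regular.*

*Proof.* Consider the tuples

$$\big(\bar x,\ \zeta,\ (t,w),\ \nabla^2p(\bar x),\ \nabla^3p(\bar x)\big),\qquad(t,w)\in\operatorname{gph}\partial_Bh.$$

Each determines a parameter $\theta$: indeed, $y=G(\zeta)-c_1(\bar x)$, $z=t-c_2(\bar x)$, and (1.5) determines $\nabla p(\bar x)$. This gives a definable map $\Xi$ between sets of equal dimension.

The graph of $\partial_Bh$ is the closure of the graph of $\nabla h|_{\Omega_h}$. Hence the tuples with $\zeta\notin\Omega_g$ or $t\notin\Omega_h$ have lower dimension, and their image is null. If the range condition fails, then $y$ is a critical value of $(x,\zeta)\mapsto G(\zeta)-c_1(x)$, which again gives a null set.

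The remaining tuples have $w=\nabla h(t)$. On them $\Xi$ is $C^1$, so it preserves null sets. By Fubini's theorem, we may therefore exclude any Borel condition that, for fixed $(\bar x,\zeta,t)$, holds only for a null set of $(\nabla^2p(\bar x),\nabla^3p(\bar x))$. Now $(\bar x,\zeta,t)$ determines $U$ and $B$, and $\nabla^2p(\bar x)\mapsto H$ is an affine map onto the symmetric operators on $U$. Thus singularity of $H$ is such a condition. □

## 3. P-L Method with Random Step Sizes

Here the $\lambda_k$ are independent, with a fixed common law on $\Lambda$ whose support contains two points $a\ne b$. The vector $w_k$ is chosen measurably before $\lambda_k$ is drawn. For a word $\omega=(\lambda_1,\dots,\lambda_j)$, write $S_\omega=S_{\lambda_j}\circ\cdots\circ S_{\lambda_1}$, and define $T_\omega$ likewise.

If $B=\nu I$, then on $U$ we have $T_\lambda=I-\tau_\lambda H$, where $\tau_\lambda=\lambda/(1+\nu\lambda)$. These operators commute, and their eigenvalues are positive by (2.2). Exchanging two letters other than the first then leaves $T_\omega$ unchanged on all of $\mathbb R^d$. In particular,

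$$\Gamma:=S_{(a,a,b,a)}-S_{(a,b,a,a)}$$

vanishes at $\bar x$ together with its first derivative. Because both words end with $a$, the second derivative $\nabla^2\Gamma(\bar x)$ takes values in $\operatorname{ran}T_a=U$.

**Definition 3.1.** A saddle is *asymmetric* if one of the following holds:

(i) $H$ and $B$ have no common invariant subspace other than $\{0\}$ and $U$;

(ii) $B=\nu I$, the eigenvalues of $H$ are simple, and $\langle e_1,\nabla^2\Gamma(\bar x)[e_i,e_i]\rangle\ne0$ for every $i$.

**Proposition 3.1.** *For almost every admissible $\theta\in\mathbb R^m\times\mathbb R^l\times\mathcal P_3$, all saddles are asymmetric.*

*Proof.* Fix $(\bar x,\zeta,t)$, as at the end of the proof of Proposition 2.3. Almost every $H$ has simple eigenvalues, and its invariant subspaces are then spans of eigenvectors.

Suppose that $B$ is not scalar. Under an orthogonally invariant Gaussian law for $H$, each such span is uniformly distributed on a Grassmannian. The $B$-invariant subspaces form a proper algebraic subset of each nontrivial Grassmannian. Hence (i) holds for almost every $H$.

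Suppose now that $B=\nu I$. Fix $\nabla^2p(\bar x)$ as well, and let $\mathcal T=\nabla^3p(\bar x)$ vary. By (2.2),

$$\nabla^2S_\lambda(\bar x)[\xi,\xi]=-\tau_\lambda\Pi\,\mathcal T[\xi,\xi,\cdot]+\text{terms independent of }\mathcal T.$$

By the chain rule, the part of $\langle e_1,\nabla^2S_\omega(\bar x)[e_i,e_i]\rangle$ that depends on $\mathcal T$ is

$$-\mathcal T[e_i,e_i,e_1]\sum_j\tau_{\lambda_j}\prod_{r<j}(1-\tau_{\lambda_r}\eta_i)^2\prod_{r>j}(1-\tau_{\lambda_r}\eta_1).$$

For $\Gamma$, the terms with $j=1$ and $j=4$ cancel, and the others add up to

$$\tau_a\tau_b(\tau_b-\tau_a)\,\eta_i^2\,(1-\tau_a\eta_i)^2(1-\tau_a\eta_1)\;\mathcal T[e_i,e_i,e_1].\tag{3.1}$$

The coefficient is nonzero, so (ii) holds for almost every $\mathcal T$. □

The next estimate is the core of the paper.

**Proposition 3.2.** *Let $\theta$ be admissible and $\bar x$ an asymmetric saddle. There are $\sigma,\delta,\rho\in(0,\frac12)$ and $C>0$ with the following property. If*

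$$0<\|x_0-\bar x\|\le\rho,\qquad\|\Pi^\perp(x_0-\bar x)\|\le\sigma\|x_0-\bar x\|,\tag{3.2}$$

*then the first index $k^*$ with $\|x_{k^*}-\bar x\|>\rho$ satisfies*

$$\mathbb P\Big(k^*>C\Big(n+\log\frac1{\|x_0-\bar x\|}\Big)\Big)\le(1-\delta)^n\qquad(n\ge1).$$

*Proof.* Translate $\bar x$ to $0$. All estimates below concern small $x$ and are uniform in $\lambda\in\Lambda$.

*Step 1: an invariant region.* Since $T_\lambda$ takes values in $U$,

$$\|\Pi^\perp S_\lambda(x)\|\le C_1\|x\|^2.\tag{3.3}$$

Since $T_\lambda$ is invertible on $U$, there is a small $\sigma>0$ such that $\|\Pi^\perp x\|\le\sigma\|x\|$ implies $\|S_\lambda(x)\|\ge\sigma\|x\|$. The nonzero points of this cone are therefore mapped into

$$\mathcal R=\{x\ne0:\|\Pi^\perp x\|\le C_1\sigma^{-2}\|x\|^2\},$$

which lies in the cone near $0$. Thus $x_k\in\mathcal R$ and $\|x_k\|\ge\sigma^k\|x_0\|$ for $1\le k\le k^*$.

*Step 2: an instability function.* Put $\Psi(x)=Q(x)-\varepsilon|\langle e_1,x\rangle|$. In case (i), take $\varepsilon=0$. In case (ii), we have on $\mathcal R$

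$$\langle e_1,S_\lambda(x)\rangle=(1+\tau_\lambda|\eta_1|)\langle e_1,x\rangle+O(\|x\|^2),$$

and we take $\varepsilon>0$ so small that $\varepsilon$ times the remainder is at most $\frac\kappa2\|x\|^2$ in absolute value. In both cases, (2.5) gives $\gamma>0$ such that

$$\Psi(S_\lambda(x))\le\Psi(x)-\gamma|\Psi(x)|\qquad(x\in\mathcal R).\tag{3.4}$$

*Step 3: making $\Psi$ negative.* Fix a unit vector $\xi\in U$. We claim that there are a length $N_\xi$ and $\delta_\xi>0$ such that, for all small $x\ne0$ with direction close to $\xi$, a random word of length $N_\xi$ satisfies

$$\mathbb P\big(\Psi(S_\omega(x))\le-\delta_\xi\|x\|^2\big)\ge\delta_\xi.\tag{3.5}$$

*Case (i).* Let $V$ be the subspace of those $v\in U$ for which $T_\omega v$ is bounded over all words in $a,b$. By (2.3), $Q(T_a^ke_1)\to-\infty$, so $V\ne U$. The subspace $V$ is invariant under $T_a$ and $T_b$, hence under

$$(I-T_\lambda|_U)^{-1}=H^{-1}(\lambda^{-1}I+B),\qquad\lambda=a,b.$$

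Subtracting, we see that it is invariant under $H^{-1}$, and therefore under $H$ and $B$. Thus $V=\{0\}$.

If $Q(T_\omega\xi)\ge0$ held for all words in $a,b$, then (2.3) would give $\kappa\|T_\omega\xi\|^2\le Q(\xi)$, and so $\xi\in V$. Hence some word has $Q(T_\omega\xi)<0$. This persists for nearby words, which have positive probability, and (3.5) follows by linearization.

*Case (ii).* The eigenvalues of $T_a|_U$ are positive and distinct, so the direction of $T_a^r\xi$ tends to some $\pm e_i$. We can therefore fix $r$ such that

$$\chi:=\big|\langle e_1,\nabla^2\Gamma(0)[T_a^r\xi,T_a^r\xi]\rangle\big|>0.$$

Next fix $j$ with $(1+\tau_a|\eta_1|)^j\chi>4(\|Q\|+1)/\varepsilon$. Let $\omega_0$ consist of $r$ letters $a$, then $(a,a,b,a)$, then $j$ letters $a$. For any word $\omega$ of this length, let $\omega'$ be obtained by exchanging positions $r+2$ and $r+3$.

For every $\omega$, the function $\langle e_1,S_\omega-S_{\omega'}\rangle$ vanishes at $0$ together with its first derivative. For $\omega=\omega_0$, its second derivative in the direction $\xi$ has absolute value $(1+\tau_a|\eta_1|)^j\chi$. By continuity, there is a neighborhood $\mathcal W$ of $\omega_0$ such that

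$$\varepsilon\,|\langle e_1,S_\omega(x)-S_{\omega'}(x)\rangle|\ge2(\|Q\|+1)\|x\|^2$$

for $\omega\in\mathcal W$ and all small $x$ with direction close to $\xi$.

By (2.5), the value of $Q$ at both endpoints is at most $\|Q\|\|x\|^2$. Hence $\Psi\le-\|x\|^2$ at one of them. The exchange $\omega\mapsto\omega'$ preserves probability, so

$$\mathbb P\big(\Psi(S_\omega(x))\le-\|x\|^2\big)\ge\tfrac12\mathbb P(\mathcal W)>0.$$

This proves (3.5).

*Step 4: conclusion.* The directions of small points of $\mathcal R$ are close to the unit sphere of $U$. By compactness, there are $N,\delta,\rho$ such that, from every $x\in\mathcal R$ with $\|x\|\le\rho$, the inequality $\Psi\le-\delta\|x\|^2$ is reached within $N$ steps with probability at least $\delta$.

Split the steps after the first into blocks of length $N$. The probability of staying in the ball while $n$ blocks fail is at most $(1-\delta)^n$. If one of them succeeds, Step 1 and (3.4) give

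$$\Psi(x_{1+nN+k})\le-(1+\gamma)^k\,\delta\,\sigma^{2nN}\|x_0\|^2$$

as long as the sequence remains in the ball. Since $\Psi$ is bounded there, this forces $k^*\le C(n+\log(1/\|x_0\|))$. □

**Theorem 3.1.** *For almost every admissible $\theta\in\mathbb R^m\times\mathbb R^l\times\mathcal P_3$ and for every $x_0$, the following holds almost surely. If the sequence (1.3) stays in $X$, then it converges to a B-critical point $\bar x$, and*

*(i) either $\bar x$ is a strong local minimizer and the convergence is R-linear,*

*(ii) or $\|x_{k+1}-\bar x\|=O(\|x_k-\bar x\|^2)$.*

*If $c_1$ is the identity, or if $g$ is differentiable on $\mathbb R^m$, then (ii) can be replaced by finite termination: $x_k=\bar x$ for all large $k$.*

*Proof.* Choose $\theta$ as in Propositions 2.3 and 3.1. By Corollary 2.1, we only need to consider convergence to one of countably many saddles.

For each saddle $\bar x$ and each $k$, apply Proposition 3.2 conditionally on the past. It shows that, with probability one, $x_k$ cannot satisfy (3.2) while all later iterates remain in the ball. So, almost surely, every late term of a sequence converging to $\bar x$ either equals $\bar x$ or satisfies

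$$\|\Pi^\perp(x_k-\bar x)\|>\sigma\|x_k-\bar x\|.\tag{3.6}$$

Together with (3.3), this gives (ii).

If $c_1$ is the identity, (2.4) and the constant rank theorem place all late iterates on a manifold with tangent space $\operatorname{ran}D=U$ at $\bar x$. If $g$ is differentiable, then $G$ is injective, so its locally constant rank is $m$ and $U=\mathbb R^d$. In both cases (3.6) is impossible for large $k$. □

**Corollary 3.1.** *Suppose that the law of the step sizes has no atoms. Then alternative (i) of Theorem 3.1 holds almost surely on the event $(x_k)\subset X$ in each of the following situations.*

*(a) The function $g$ is differentiable on $\mathbb R^m$, $\theta$ is as in Theorem 3.1, and $x_0$ is any point that is not B-critical.*

*(b) The map $c_1$ is the identity, $g$ is polyhedral, $h$ has finitely many polynomial pieces, $x_0$ is arbitrary, and $\theta$ avoids a further null set depending on $x_0$.*

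*Proof.* We must exclude termination at a saddle.

(a) Given $x_k$, $w_k$ and a point $u\ne x_k$, the optimality condition of (1.3) allows at most one $\lambda_k$ with $x_{k+1}=u$. Hence the countable set of B-critical points is almost surely never entered.

(b) Each $w_k$ is the gradient of one of the polynomial pieces of $h$. Also, $x_{k+1}+y$ is the projection of $x_k+y-\lambda_k(q_k+v)$ onto an affine subspace, where the vector $v$ and the subspace come from a finite list determined by $g$. Thus $x_k$ is given by one of finitely many functions $\Phi(\lambda_0,\dots,\lambda_{k-1})$. Each is analytic on $\mathbb R^k$, and $x^*:=\Phi(0)$ does not depend on $p$.

The zero set of a nonzero analytic function is null for a product of atomless measures. So if $\Phi$ equals a given saddle with positive probability, then $\Phi$ is constant and that saddle is $x^*$.

If $x^*$ is a saddle, then $\partial g(x^*+y)$ has empty interior. Otherwise $G$ would be constant on a full-dimensional convex set containing $\zeta$, which gives $D=0$ and $U=\{0\}$. For fixed $(y,z)$, equation (1.5) therefore confines $\nabla p(x^*)$ to a null set. There are only countably many $\Phi$, and the result follows. □

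Part (b) covers polyhedral constraints and the $\ell_1$, capped $\ell_1$, SCAD and MCP penalties. In the smooth case the generic condition becomes explicit, and tameness is not needed.

**Corollary 3.2.** *Let $f\in C^3(\mathbb R^d)$ have an $\ell$-Lipschitz gradient, let $\bar\lambda<1/\ell$, and let $Y=\{f\le\alpha\}$ be compact. Suppose that the Hessian is nonsingular at all critical points in $Y$. Suppose also that, at each of them that is not a local minimizer, its eigenvalues are simple and*

$$\nabla^3f(\bar x)[e_i,e_i,e_1]\ne0\quad\text{for all }i.$$

*Then, from every noncritical $x_0\in Y$, the sequence $x_{k+1}=x_k-\lambda_k\nabla f(x_k)$ converges almost surely to a strong local minimizer $x_\infty$. For $0<\varepsilon<1$,*

$$\mathbb E\,\#\{k:\|x_k-x_\infty\|>\varepsilon\}\le C\Big(1+\log\frac1\varepsilon+\log^+\frac1{\|\nabla f(x_0)\|}\Big),$$

*where $C$ does not depend on $x_0$ or $\varepsilon$.*

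*Proof.* The maps $S_\lambda=I-\lambda\nabla f$ are jointly $C^2$ and satisfy (2.2) and (2.3), with $U=\mathbb R^d$, $B=0$ and $A=H=\nabla^2f(\bar x)$. The quantity in Definition 3.1(ii) is exactly (3.1), with $\mathcal T=\nabla^3f(\bar x)$. The proof of Proposition 3.2 therefore applies.

There are finitely many critical points in $Y$. Surround the saddles by small balls of radius $\rho$, and the minimizers by invariant neighborhoods on which (2.5) holds. Take these sets so small that no step passes from one to another. Outside them $\|\nabla f\|$ is bounded away from zero, so descent bounds the number of iterates there.

Consequently the number of visits to the balls is bounded. A visit begins either at $k=0$, at distance at least $\|\nabla f(x_0)\|/\ell$ from the saddle, or later, at distance at least $(1-\bar\lambda\ell)\rho$. Proposition 3.2 bounds its conditional expected duration. Near a minimizer, the convergence is uniformly linear. □

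Thus a coin toss between two step sizes is enough for gradient descent on such a function.

**Remark 3.1.** The degree three in Theorem 3.1 cannot be lowered. The stable subspace of a nondegenerate indefinite quadratic is invariant under all gradient steps.

An exceptional alternative is also necessary if every $x_0$ is allowed. On $\mathbb R^3$, take $c_1=c_2=I$, $g(u)=|u_2|+|u_3|$ and $h(u)=u_1^2/2$. For generic small $\theta$ there is a saddle $\bar u$ near $0$, and the equations $u_1=\bar u_1$, $\partial_1p(u)=\partial_1p(\bar u)$ define a curve through it. Near $\bar u$, every step size in $\Lambda$ sends this curve to $\bar u$.

## 4. P-L Method with Prescribed Step Sizes

We now fix any sequence $(\lambda_k)\subset\Lambda$, possibly constant. We take $w_k=W(c_2(x_k)+z)$, where $W$ is a semialgebraic selection of $\partial_Bh$, for instance its lexicographic minimum. The parameter is random: $(y,z)$ has a density, and

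$$p(x)=\sum_{|\alpha|\ge1}a_\alpha\frac{x^\alpha}{\alpha!},$$

where the $a_\alpha$ are uniformly bounded, have densities, and are independent of each other and of $(y,z)$. The perturbation may be arbitrarily small.

**Theorem 4.1.** *For every fixed $x_0$, the following holds almost surely. If $\theta$ is admissible and the sequence (1.3) stays in $X$, then it converges R-linearly to a strong local minimizer of $f_\theta$.*

*Proof.* Condition on the coefficients of degree greater than three. Proposition 2.3 then shows that all B-critical points are almost surely regular. By Corollary 2.1, it remains to exclude saddles.

*Step 1: localization.* Fix an admissible parameter $\theta^0$ with a saddle $\bar x$. The objects $T_\lambda,M_\lambda,Q,\eta_1,e_1$ refer to this pair, and $\varepsilon>0$ is small in terms of them. Measure $p$ in the norm of $C^2(X)$.

By Proposition 2.2, there are neighborhoods $\mathcal U$ of $\theta^0$ and $O$ of $\bar x$ with the following property. If $(y,z,p)$ and $(y,z,p')$ belong to $\mathcal U$, their iteration maps satisfy

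$$\big\|S'_\lambda(x')-S_\lambda(x)-T_\lambda(x'-x)+M_\lambda r\big\|\le\varepsilon(\|x'-x\|+\|r\|),\qquad r=\nabla(p'-p)(x),\tag{4.1}$$

for $x,x'\in O\cap X$. By separability, countably many products $\mathcal U\times O$ cover all such pairs $(\theta^0,\bar x)$.

For integers $n\ge0$ and $\nu\ge1$, let $E$ be the event

$$\theta\in\mathcal U,\qquad(x_k)\subset X,\qquad x_k\in O\ \ (k\ge n),\qquad\|x_j-x_k\|\ge1/\nu\ \ (j<n\le k).$$

If $x_{k+1}=x_k$, the sequence is constant from then on. Until that happens, $f_\theta(x_k)$ decreases strictly, so the iterates differ from each other and from their limit. Convergence to a saddle thus implies one of these countably many events. We show that each is null.

*Step 2: a perturbation that only affects the tail.* Let $R=\operatorname{diam}X$. For a sequence in $E$, define

$$\pi(x)=\eta_1\langle e_1,x\rangle\prod_{j<n}\Big(1-\big(1-\|x-x_j\|^2/R^2\big)^{s}\Big).$$

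Then $\nabla\pi(x_j)=0$ for $j<n$. For a large integer $s$, chosen uniformly on $E$, we also have

$$\|\nabla\pi(x_k)-\eta_1e_1\|\le\varepsilon\qquad(k\ge n).\tag{4.2}$$

Put $N=2ns+1$, and condition on $(y,z)$ and on the coefficients of degree greater than $N$. Suppose that the resulting section of $E$ has positive Lebesgue measure in $\mathcal P_N$.

On the set where the first $n$ steps stay in $X$, the iterate $x_n$ is a definable function of the remaining coefficients. The section therefore contains a density point $p$ near which this function is $C^1$. Form $\pi$ from the sequence of $p$. As $t\downarrow0$, the section contains points $p'=p+t\pi+o(t)$. Adding $t\pi$ leaves $x_0,\dots,x_n$ unchanged, so the sequence of $p'$ satisfies $x_n'-x_n=o(t)$.

*Step 3: the two sequences separate.* Put $u_k=x_k'-x_k+te_1$. Since $\eta_1M_\lambda e_1=(I-T_\lambda)e_1$, relations (4.1) and (4.2) give, for small $t$,

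$$\|u_{k+1}-T_{\lambda_k}u_k\|\le C\varepsilon(\|u_k\|+t)\qquad(k\ge n),$$

where $C$ depends only on $(\theta^0,\bar x)$. Also $Q(u_n)\le\eta_1t^2/2<0$.

Whenever $Q(u_k)\le\eta_1t^2/2$, the inequality $Q\ge\eta_1\|\cdot\|^2$ gives $\|u_k\|^2\ge t^2/2$. If $3C\varepsilon\le\varepsilon_0$, then (2.3) yields

$$Q(u_{k+1})\le Q(u_k)-\kappa t^2/2.$$

By induction, $Q(u_k)\to-\infty$. This is impossible, because both sequences are bounded. □

By Fubini's theorem, for almost every problem the conclusion holds from almost every starting point. For the damped methods of [10], linear perturbations already suffice. The next theorem shows that this is false for full steps.

**Theorem 4.2.** *There are a proper closed convex semialgebraic $g$ on $\mathbb R^7$, a convex quadratic $h$, and $\varepsilon>0$ with the following property. Let $c_1=c_2=I$, $p=\langle v,\cdot\rangle$, $\|y\|,\|z\|,\|v\|<\varepsilon$ and $0<\lambda<\varepsilon$. Then there are an open ball $O\subset\operatorname{dom}f_\theta$ and an open interval $I_0\ni\lambda$ such that, whenever*

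$$x_0\in O,\qquad\lambda_0\in I_0,\qquad0<\inf_k\lambda_k\le\sup_k\lambda_k<\varepsilon,$$

*the sequence (1.3) converges, without terminating, to a point where $f_\theta$ is smooth and has a nonsingular indefinite Hessian.*

*Proof.* We use variables $(Z,s)\in\mathbb R^{3\times2}\times\mathbb R$. A matrix with zero third row is called *flat* and is identified with a $2\times2$ matrix. Put $Z_*=\operatorname{diag}(2,-1)$. For a symmetric $2\times2$ matrix $P$ and $\gamma\in\mathbb R$, let

$$\Phi_{P,\gamma}(Z)=\tfrac12\operatorname{tr}(ZPZ^\top)+\tfrac\gamma4\|Z^\top Z-Z_*^2\|^2-Z_{11}-Z_{22}.$$

*Step 1: a saddle that attracts flat matrices.* For $P_*=Z_*^{-1}$, the point $Z_*$ is critical. In a direction with flat part $\Delta$ and third row $\nu^\top$, the Hessian form is

$$\operatorname{tr}(\Delta P_*\Delta^\top)+\tfrac\gamma2\|Z_*\Delta+\Delta^\top Z_*\|^2+\nu^\top P_*\nu.$$

The middle term vanishes exactly when $\Delta=\Sigma Z_*$ with $\Sigma$ skew. The first term then equals $\Sigma_{12}^2\operatorname{tr}Z_*$, which is positive for $\Sigma\ne0$. For a large $\gamma_*$, the point $Z_*$ is therefore a nondegenerate local minimizer among flat matrices. The last term makes it a nondegenerate saddle in $\mathbb R^{3\times2}$.

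*Step 2: a path from $0$ to $Z_*$.* For $\gamma=0$, the gradient flow on flat matrices is $\dot Z=I-ZP$. With $P=0$, it adds $tI$ in time $t$. With $P=-t^{-1}\log R$ and $R$ positive definite, it maps $Z$ to $ZR+O(t)$ in time $t$.

Products of positive definite matrices form a group. This group contains every matrix with distinct positive eigenvalues, since $N\Delta N^{-1}=(N\Delta N^\top)(NN^\top)^{-1}$. It is therefore open, so it contains all matrices of positive determinant. Switching $P$, we can thus follow

$$0\ \to\ I\ \to\ \operatorname{diag}(-1,-4)\ \to\ \operatorname{diag}(-1,-4)+3I=Z_*$$

as closely as we wish. Smoothing the switches gives smooth $P(t),\gamma(t)$, equal to $P_*,\gamma_*$ for $t\ge t_1$, whose flow $Z(t)$ from $0$ converges to $Z_*$.

Set $F(Z,s)=\Phi_{P(s),\gamma(s)}(Z)+\psi(s)$. Choose the smooth function $\psi$ so that

- $\partial_sF=-1$ at $(Z(s),s)$ for $0\le s\le t_1$;
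- $\psi'<0$ on $[t_1,t_1+1)$, and $\psi'(t_1+1)=0<\psi''(t_1+1)$.

The gradient trajectory of $F$ from the origin then converges to $(Z_*,t_1+1)$. For large $C$, the interior of the cone $\mathcal K=\{\|Z\|\le Cs\}$ contains its initial velocity, all its later points and its limit.

*Step 3: persistence.* Replace $P,\gamma,\psi$ by polynomials that are $C^2$-close to them on a large interval, and still write $F$. Let $\tilde F$ be the sum of $F$ and any small linear function. It has the form $\phi(Z^\top Z,s)-\langle V,Z\rangle$.

The two columns of $V$ span a plane in $\mathbb R^3$. After a small rotation, we may assume that $V$ is flat. Then $\tilde F$ is invariant under a change of sign of the third row. The nondegenerate saddle persists, is flat by local uniqueness, and remains a nondegenerate minimizer on the flat subspace.

Let $X_0$ be a large ball centered at the origin, and consider the proximal point iterates of $\tilde F+\delta_{X_0}$ from the origin, with small step sizes bounded away from zero. They are flat, by symmetry and uniqueness of the proximal point. As implicit Euler iterates, they follow the trajectory of Step 2 uniformly on bounded time intervals. Hence they enter a small ball around the saddle on which the flat restriction of $\tilde F$ is strongly convex, and they converge to the saddle. They never reach it, since a critical point is its own only predecessor.

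These iterates also stay in $\mathcal K$. Near the origin their increments belong to $\mathcal K$, and afterwards the trajectory keeps a positive distance from the boundary of $\mathcal K$.

*Step 4: collapse of an open set.* For large $\varrho$, the functions

$$g=F+\tfrac\varrho2\|\cdot\|^2+\operatorname{dist}(\cdot,\mathcal K)+\delta_{X_0},\qquad h=\tfrac\varrho2\|\cdot\|^2$$

are convex and semialgebraic. Take $\tilde F=F+\langle v+\varrho(y-z),\cdot\rangle$. In the variable $x+y$, (1.3) is the proximal point method for $\tilde F+\operatorname{dist}(\cdot,\mathcal K)+\delta_{X_0}$, with step sizes $\tau_k=(\varrho+\lambda_k^{-1})^{-1}$. We have $x_1+y=0$ whenever

$$(x_0+y)/\tau_0-\nabla\tilde F(0)\in\{u\in\mathcal K^\circ:\|u\|\le1\}.$$

The set on the right has nonempty interior, which provides $O$ and $I_0$. The distance term is nonnegative and vanishes at the iterates of Step 3. From the origin on, the method therefore produces exactly those iterates. □

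**Remark 4.1.** The constants in Section 3 depend on the problem and on the law of the step sizes, and no dimension-free bound is claimed. We do not know whether polynomials of a fixed degree suffice in Theorem 4.1. Nor do we know whether, outside the cases of Corollary 3.1, the exception in Theorem 3.1 disappears for almost every starting point. It would also be of interest to apply the exchange argument to other methods with a free scalar parameter, such as inertial and splitting schemes.

## REFERENCES

[1] P.D. Tao, L.T.H. An, Convex analysis approach to d.c. programming: Theory, algorithms and applications, Acta Math. Vietnam. 22 (1997), 289–355.

[2] J.C.O. Souza, P.R. Oliveira, A. Soubeyran, Global convergence of a proximal linearized algorithm for difference of convex functions, Optim. Lett. 10 (2016), 1529–1539.

[3] A.S. Lewis, S.J. Wright, A proximal method for composite minimization, Math. Program. 158 (2016), 501–546.

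[4] A. Moudafi, Proximal linear methods for DC composite minimization problems, J. Appl. Numer. Optim. 5 (2023), 391–398.

[5] T. Tao, R. Liu, S. Pan, An inexact LPA for DC composite optimization and application to matrix completions with outliers, arXiv:2303.16822.

[6] J.-S. Pang, M. Razaviyayn, A. Alvarado, Computing B-stationary points of nonsmooth DC programs, Math. Oper. Res. 42 (2017), 95–118.

[7] Z. Feng, Y. Yuan, A perturbed DCA for computing d-stationary points of nonsmooth DC programs, arXiv:2601.02084.

[8] D. Greenstein, N. Hallak, Achieving directional-stationarity from a single random direction step, arXiv:2605.22045.

[9] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, B. Recht, First-order methods almost always avoid strict saddle points, Math. Program. 176 (2019), 311–337.

[10] D. Davis, D. Drusvyatskiy, Proximal methods avoid active strict saddles of weakly convex functions, Found. Comput. Math. 22 (2022), 561–606.

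[11] R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, Ann. Probab. 18 (1990), 698–712.

[12] D. Davis, D. Drusvyatskiy, L. Jiang, Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization, arXiv:2108.11832.

[13] Z. Chen, Y. Li, J. Lu, On the global convergence of randomized coordinate gradient descent for nonconvex optimization, SIAM J. Optim. 33 (2023), 713–738.

[14] B. Jakubczyk, E.D. Sontag, Controllability of nonlinear discrete-time systems: A Lie-algebraic approach, SIAM J. Control Optim. 28 (1990), 1–33.

[15] D. Drusvyatskiy, A.D. Ioffe, A.S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016), 513–534.

[16] B.R. Hunt, T. Sauer, J.A. Yorke, Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces, Bull. Amer. Math. Soc. 27 (1992), 217–238.

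[17] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497–540.
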